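# Weak Least-Squares DAG Learning Is NP-Hard at Bounded Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares over directed acyclic graphs (DAGs) when the curvature of the loss, measured by the condition number $\kappa$ of the covariance matrix, stays bounded as the dimension grows. For every fixed $\varepsilon\in(0,1/4]$, we show that it is NP-hard to distinguish data on which a sparse DAG with signed weights explains a fraction $1-\varepsilon$ of the variance from data on which no DAG explains more than $\varepsilon$. This holds with a sparse precision matrix and $\kappa\le\exp(\varepsilon^{-O(1)})$. We also determine the approximability of the unpenalized loss with signed weights. Unless P = NP, the best polynomial-time ratio is $\Theta(\kappa/\log^2\kappa)$ for every large fixed $\kappa$, and greedy ordering attains it. This lower bound also holds for non-negative weights. Both gaps in the loss persist under a soft acyclicity penalty with a sufficiently large coefficient.

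## 1 INTRODUCTION

Many methods for causal discovery fit a linear structural causal model
$$X_j=\sum_{i=1}^n W_{ij}X_i+\epsilon_j,\qquad j=1,\dots,n,$$
by minimizing the sum of squared residuals over matrices $W$ with acyclic support. NOTEARS (Zheng et al., 2018) expresses acyclicity as a smooth equation, which lets gradient methods search for $W$.

Romain and d'Aspremont (2020) identify two obstacles in this program, nonconvexity and curvature. They accept the first as the price of NP-hardness and design a Bregman method to reduce the effect of the second. This raises a question: how much can an efficient method achieve once curvature is under control?

The curvature of an acyclicity penalty depends on the formulation, whereas that of the loss comes with the data. We therefore allow any polynomial-time algorithm and bound the condition number of the loss by a constant $\kappa$, as is common in high-dimensional statistics. We find that even a very modest goal is out of reach in the worst case. An algorithm may be promised that a sparse DAG explains 99% of the variance, and it is still NP-hard to find any DAG that explains more than 1%.

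### 1.1 Related Work

**Tractable cases.** With equal noise variances, the true DAG minimizes the population loss (Loh and Bühlmann, 2014), and greedy ordering recovers it (Ghoshal and Honorio, 2018; Chen et al., 2019; Rajendran et al., 2021). Deng et al. (2023) prove global convergence of a gradient method on two variables. Rey et al. (2026) analyze the landscape for non-negative weights. These results rest on assumptions about the noise variances. Our upper bounds use only the condition number.

**Hardness.** The results usually cited for structure learning concern exact optimization with discrete variables (Chickering, 1996; Chickering et al., 2004). Dasgupta (1999) proves hardness of approximation for discrete polytrees. Harviainen et al. (2026) prove strong inapproximability when local scores are arbitrary input tables. Least-squares scores are far more constrained, since they all come from one covariance matrix.

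**Techniques.** Gaps between near-perfect and near-trivial performance follow the model of Håstad (2001). We start from label cover, with neighborhood tests in the style of Feige (1998) and a disperser encoding in the style of Umans (1999). We turn formulas into linear algebra using the secret-sharing scheme of Benaloh and Leichter (1988). One intermediate problem is a directed form of target set selection (Chen, 2009). Its special case, feedback vertex set, has a linear gap under the Unique Games Conjecture (Svensson, 2013), and a recent preprint shows NP-hardness of every constant-factor approximation (OpenAI, 2026). We need a linear gap with degrees bounded by an absolute constant, and prove it directly.

**Contributions.** Theorem 2.1 gives the gap of $1-\varepsilon$ against $\varepsilon$ in explained variance, for signed weights and constant condition number. Theorem 2.2 determines the optimal ratio for the signed, unpenalized loss up to an absolute constant, for large fixed $\kappa$ and assuming P ≠ NP. Apart from classical inequalities, the proofs use two published results: hardness of label cover and the Gabber–Galil expanders.

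Section 2 states the results, Section 3 proves the upper bounds, and Section 4 gives the reductions. Two combinatorial propositions are proved in the supplementary material.

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|W\|_1=\sum_{ij}|W_{ij}|$, and $[k]=\{1,\dots,k\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 STRUCTURE LEARNING PROBLEM

The input is a rational matrix $X\in\mathbb R^{m\times n}$ with $\Sigma=X^TX/m\succ0$. The loss is
$$\ell(W)=\frac1m\|X(I-W)\|^2=\sum_{j=1}^n\ell_j(W),$$
where $\ell_j$ is the contribution of column $j$. We call $W$ a DAG if its support is acyclic, and write $\mathrm{OPT}$ for the minimum of $\ell$ over DAGs. The Hessian of $\ell$ has condition number $\operatorname{cond}(\Sigma)=\lambda_{\max}/\lambda_{\min}$.

The empty graph has loss $\ell(0)=\operatorname{Tr}\Sigma$. Since the loss depends on the units of the variables (Reisach et al., 2021), we also consider the variance explained after standardization,
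$$R^2(W)=1-\frac1n\sum_{j=1}^n\frac{\ell_j(W)}{\Sigma_{jj}}.$$

Everything depends on $\Sigma$ only, so we view the variables as a centered Gaussian vector with this covariance. Our reductions produce $\Sigma=Z^TZ$ with $Z$ rational. To obtain $X$, append zero rows to $Z$ until $m$ is a perfect square and multiply by $\sqrt m$.

**Orderings.** Given an ordering, the *pivot* $p_j$ is the variance of variable $j$ conditional on its predecessors. We use three standard facts.

- **(P1)** Every DAG compatible with the ordering has $\ell_j(W)\ge p_j$. Regressing each variable on all its predecessors gives equality.
- **(P2)** The product of the pivots is $\det\Sigma$.
- **(P3)** Conditioning on more variables never increases a variance. Every conditional covariance matrix has its spectrum in $[\lambda_{\min},\lambda_{\max}]$.

**Main results.** The first theorem concerns *weak learning*, the task of improving on the empty graph by any fixed fraction when a nearly perfect DAG exists.

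**Theorem 2.1.** *There is an absolute constant $C$ such that, for every fixed $\varepsilon\in(0,1/4]$, it is NP-hard to distinguish the following cases.*

- *YES: some DAG with real weights and in-degree at most $\varepsilon^{-C}$ has $\ell(W)\le\varepsilon\,\ell(0)$ and $R^2(W)\ge1-\varepsilon$.*
- *NO: every DAG has $\ell(W)\ge(1-\varepsilon)\ell(0)$ and $R^2(W)\le\varepsilon$.*

*This holds even if $\operatorname{cond}(\Sigma)\le\exp(\varepsilon^{-C})$ and $\Sigma^{-1}$ has at most $\varepsilon^{-C}$ nonzero entries per row.*

The algorithm is given the exact covariance, so the difficulty is unrelated to sampling error. Proposition 3.1 shows that the condition number must be exponential in $1/\varepsilon$ for such a gap in $R^2$ to be hard.

**Theorem 2.2.**

*(a) If $\operatorname{cond}(\Sigma)\le\kappa$ with $\kappa>1$, then Algorithm 1 returns a DAG with real weights and*
$$\ell(W)\le\frac{5\kappa}{\ln^2\kappa}\,\mathrm{OPT}.$$

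*(b) There are absolute constants $c,\kappa_0$ such that, for every fixed $\kappa\ge\kappa_0$, the following cases are NP-hard to distinguish, given $X$ with $\operatorname{cond}(\Sigma)\le\kappa$ and a number $\tau>0$.*

- *YES: some DAG with in-degree at most 3 and edge weights in $\{1,2\}$ has $\ell(W)\le\tau$.*
- *NO: every DAG has $\ell(W)\ge c\,\tau\kappa/\ln^2\kappa$.*

The YES case of (b) has positive weights and the NO case allows all real weights. The lower bound therefore covers both the signed and the non-negative problem.

**DAG penalty.** After subtracting the constant $\mu n$, the objective of Romain and d'Aspremont is
$$\Phi(W)=\ell(W)+\lambda\|W\|_1+\mu\big(\operatorname{Tr}(I+\alpha|W|)^n-n\big),$$
where $|W|$ is taken entrywise. It is minimized over all matrices, or over non-negative ones.

**Lemma 2.3.** *Suppose $\operatorname{cond}(\Sigma)\le\kappa\le n$, $\lambda\ge0$, $0<\alpha\le1$ and $\mu>(n/\alpha)^n\operatorname{Tr}\Sigma$. Then every matrix $W$ satisfies $\Phi(W)\ge(1-\sqrt{\kappa/n})^2\,\mathrm{OPT}$.*

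**Proof.** We may assume $\Phi(W)\le\operatorname{Tr}\Sigma$. A simple cycle whose weights all have magnitude at least $1/n$ would contribute at least $\mu(\alpha/n)^n$ to the penalty, so no such cycle exists. Deleting the entries of magnitude below $1/n$ thus gives a DAG $W'$ with $\|W-W'\|\le1$. Hence $\sqrt{\ell(W)}\ge\sqrt{\mathrm{OPT}}-\sqrt{\lambda_{\max}}$. Finally, $\mathrm{OPT}\ge n\lambda_{\min}$ by (P1) and (P3). ∎

Our YES solutions are DAGs with bounded in-degree and bounded weights, so $\|W\|_1=O(n)$. After adjusting constants, both gaps in the loss therefore hold for $\Phi$, for $\mu$ as in the lemma and all $\lambda$ below a positive threshold depending on $\varepsilon$ or $\kappa$. This $\mu$ is large, but it has polynomial bit length for the choice $\alpha=0.1/n$ used in their experiments.

## 3 ORDERING METHODS

The following rule is the top-down procedure of Chen et al. (2019). We analyze it with no assumption on how the data were generated.

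> **Algorithm 1: Greedy ordering**
>
> 1. Start with an empty list.
> 2. Append a remaining variable of smallest variance conditional on the list. Repeat until no variable remains.
> 3. Regress each variable on its predecessors and return the coefficients.

The analysis uses the determinant twice. It limits the size of each greedy pivot and also the number of large pivots, and each use saves a factor $\ln\kappa$.

**Proof of Theorem 2.2(a).** Rescale so that $\lambda_{\min}=1$. Let $a_1\ge\dots\ge a_n\ge0$ be the sorted logarithms of the pivots of an optimal ordering, and set $\bar a_r=\frac1r\sum_{i\le r}a_i$.

Consider the step at which $r$ variables remain. Let $\Sigma_r$ be their covariance conditional on the list, and let $g_r$ be its smallest diagonal entry. Expand $\det\Sigma_r$ along the optimal ordering of these $r$ variables. Each factor conditions on a superset of that variable's optimal predecessors. By (P2) and (P3),
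$$\sum_{i\le r}\ln g_i=\ln\det\Sigma_r\le\sum_{i\le r}a_i.\tag{1}$$

Convexity of the exponential gives $x\le1+\kappa\ln x/\ln\kappa$ on $[1,\kappa]$. Applying this to the eigenvalues of $\Sigma_r$ yields
$$g_r\le\frac{\operatorname{Tr}\Sigma_r}{r}\le1+\frac{\kappa}{\ln\kappa}\,\bar a_r.\tag{2}$$
If $g_r\ge\sqrt\kappa$, then $2\ln g_r/\ln\kappa\ge1$. So in all cases
$$g_r\le\sqrt\kappa+\frac{2\kappa}{\ln^2\kappa}\,\bar a_r\ln g_r.$$

The sequence $\bar a_r$ is non-negative and nonincreasing. We apply summation by parts with (1), then Cauchy–Schwarz with Hardy's inequality $\sum\bar a_r^2\le4\sum a_r^2$, and finally $a^2\le4e^{a-2}$ for $a\ge0$:
$$\sum_r\bar a_r\ln g_r\le\sum_r\bar a_ra_r\le2\sum_ra_r^2\le\frac8{e^2}\,\mathrm{OPT}.$$
Moreover $n\le\mathrm{OPT}$ and $\sqrt\kappa\le16e^{-2}\kappa/\ln^2\kappa$. Thus $\sum_rg_r\le32e^{-2}\,\mathrm{OPT}\,\kappa/\ln^2\kappa$, and $32e^{-2}<5$. ∎

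Taking $r=n$ in (2) also gives $\ell(0)\le(1+\kappa/\ln\kappa)\,\mathrm{OPT}$. The empty graph therefore has ratio $O(\kappa/\log\kappa)$ under sign constraints or an $\ell_1$ penalty.

For explained variance, an arbitrary ordering already has a guarantee.

**Proposition 3.1.** *Suppose $\operatorname{cond}(\Sigma)\le\kappa$, and let $W$ be the full regression along any ordering. Then $R^2(W)\ge R^2(W')/(1+\ln\kappa)$ for every DAG $W'$.*

**Proof.** The ratios $x_j=p_j/\Sigma_{jj}$ lie in $[1/\kappa,1]$. On this interval,
$$1-x\le\ln\frac1x=x\ln\frac1x+(1-x)\ln\frac1x\le(1-x)(1+\ln\kappa).$$
By (P2), $\sum_j\ln(1/x_j)$ does not depend on the ordering. Apply the left inequality to an ordering compatible with $W'$, and the right one to the ordering of $W$. ∎

Together with Theorem 2.1, this places the best ratio for maximizing $R^2$ between $(\ln\kappa)^c$ and $1+\ln\kappa$ for large fixed $\kappa$, unless P = NP.

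## 4 HARDNESS AT BOUNDED CURVATURE

### 4.1 Monotone Formulas

A *formula* on a set $V$ is a binary tree of AND and OR gates whose leaves are labeled by elements of $V$. We evaluate it on $U\subseteq V$ by making a leaf true when its label lies in $U$. Both reductions start from the following gap.

**Proposition 4.1.** *For every fixed $\eta\in(0,1/4]$ there is an integer $2\le\Delta\le\eta^{-C}$ for which the following problem is NP-hard. The input is a set $V$, whose size $Q\ge1/\eta$ is a perfect square, and formulas $(\phi_v)_{v\in V}$ on $V$. Each formula has at most $\Delta$ leaves, and each element labels at most $\Delta$ leaves in total. One must distinguish:*

- *YES: some $A\subseteq V$ with $|A|\le\eta Q$ satisfies all the formulas.*
- *NO: every $U\subseteq V$ with $|U|\le(1-\eta)Q$ satisfies at most $\eta Q$ formulas.*

The proof is in Supplement B.

### 4.2 Weak Learning: Proof of Theorem 2.1

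The construction rests on one observation. Suppose $X_1,\dots,X_B$ are nearly uncorrelated, but $\sum_jB^jX_j$ can be predicted accurately from other variables. This single relation predicts $X_B$, then $X_{B-1}$, and so on, each with error about $1/B$. So one relation can explain a whole block. We give each $v\in V$ a block whose relation is usable only when the earlier blocks satisfy $\phi_v$.

Set $\eta=\varepsilon/6$ and take an instance of Proposition 4.1.

**Vectors for formulas.** Introduce an orthonormal basis with one vector $s_v$ for each $v\in V$ and one vector for each OR gate. Its dimension is at most $\Delta Q$. Following Benaloh and Leichter (1988), assign $s_v$ to the root of $\phi_v$ and proceed downwards. An AND gate passes its vector $w$ to both children. An OR gate with basis vector $e$ passes $e$ to one child and $w-e$ to the other.

**Lemma 4.2.** *Let $U\subseteq V$.*

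*(i) If $\phi_v(U)$ is false, then $s_v$ is a sum of at most $\Delta$ vectors of leaves labeled outside $U$.*

*(ii) If $\phi_v(U)$ is true, there is a $0/1$ vector $z$, supported on the coordinates of $\phi_v$, with $\langle s_v,z\rangle=1$ and orthogonal to the vector of every leaf labeled outside $U$.*

**Proof.** For (i), descend to one false child at each AND gate and to both children at each OR gate. The sum of the current vectors never changes.

For (ii), choose $z$ from the root downwards so that $\langle w,z\rangle\in\{0,1\}$ at every node, with value 1 only at true nodes. An AND gate preserves this property. At an OR gate of value 0, set its coordinate to 0. At an OR gate of value 1, choose its coordinate so that a true child gets 1 and the other child gets 0. ∎

**The covariance.** Choose an integer $3\le B\le\eta^{-C}$ with $\eta B\ge9\Delta^2\ln B$, and put
$$\Lambda=B^{\Delta^2+B+1},\qquad H=4B\Delta\Lambda^2.$$
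Let $w_{v,0},\dots,w_{v,\Delta-1}$ be the vectors of all leaves labeled $v$, padded with zeros. The $n=BQ$ variables are indexed by $(v,j)\in V\times[B]$, and those with a given $v$ form a *block*. Define
$$f_{v,j}=B^js_v+H\sum_{l=0}^{\Delta-1}j^l\,w_{v,l},\qquad\Sigma=(I+FF^T)^{-1},$$
where $F$ has rows $f_{v,j}$. Then $\Sigma=Z^TZ$ with $Z=[\,I\ \ F\,]^T\Sigma$ rational.

Each row of $F$ has at most $\Delta(\Delta+1)$ nonzero entries, and each column has at most $(\Delta+1)B$. All entries have magnitude at most $\exp(\eta^{-C})$. This gives the stated sparsity and condition number. Since $\operatorname{rank}F\le\Delta Q\le\eta n$, we also have
$$\Sigma\preceq I,\qquad F^T\Sigma F\preceq I,\qquad\operatorname{Tr}\Sigma\ge(1-\eta)n.\tag{3}$$

**YES case.** Place the blocks of $A$ first, with no parents. Then place the other blocks, each in order of decreasing $j$.

Fix $v\notin A$ and take $z$ from Lemma 4.2(ii) with $U=A$. The vector $Fz$ has entries $B^j$ on block $v$. Its other nonzero entries lie in at most $\Delta$ blocks of $A$. By (3), the combination $Y=\sum_x(Fz)_xX_x$ has variance at most $\|z\|^2\le\Delta$. Now
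$$B^{-j}\Big(Y-\sum_{i<j}B^iX_{v,i}\Big)$$
equals $X_{v,j}$ plus a combination of at most $(\Delta+1)B$ earlier variables. We take it as the residual of $X_{v,j}$. Using $\Sigma\preceq I$, its standard deviation is at most $\sqrt\Delta/B+2/B$, so its variance is at most $9\Delta/B^2\le\eta$.

The blocks of $A$ cost at most $\eta n$. Hence $\ell(W)\le2\eta n\le\varepsilon\,\ell(0)$.

Set to zero any column of $W$ with $\ell_x(W)>\Sigma_{xx}$, which only lowers the loss. By (3), at most $2\eta n$ variables have $\Sigma_{xx}<1/2$. Therefore $1-R^2(W)\le2\eta+2\ell(W)/n\le\varepsilon$.

**NO case.** Fix any ordering. For a set $L$ of variables, let $F_L$ be the corresponding rows of $F$ and define the norm
$$\|f\|_L^2=f^T(I+F_L^TF_L)^{-1}f.$$
It satisfies
$$\|f\|_L\le\|f\|,\qquad\Big\|\sum_{y\in L}a_yf_y\Big\|_L\le\|a\|.\tag{4}$$
Let $L$ be the set of successors of $x$. Conditional on the predecessors of $x$, the precision matrix of $L\cup\{x\}$ is the corresponding principal submatrix of $I+FF^T$. Taking a Schur complement gives
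$$p_x=\frac1{1+\|f_x\|_L^2}.\tag{5}$$

Scan the ordering backwards, and say that a block *opens* once $\Delta$ of its variables have been scanned. Let $P$ consist of the first $\lceil\eta Q\rceil\le2\eta Q$ blocks to open. Call $v$ *exceptional* if $v\in P$ or if $\phi_v(V\setminus P)$ is true. There are at most $3\eta Q$ exceptional blocks. We show that the other blocks are almost unexplained.

We first need an interpolation bound. Let $\nu_i=(1,i,\dots,i^{\Delta-1})^T$. For $T\subseteq[B]$ with $|T|\ge\Delta$, the integer matrix $G_T=\sum_{i\in T}\nu_i\nu_i^T$ is positive definite and has trace at most $B^{2\Delta}$. Hence
$$1\le\det G_T\le B^{2\Delta^2},\qquad\lambda_{\min}(G_T)\ge B^{-2\Delta(\Delta-1)}.\tag{6}$$
If $\|\nu\|\le B^\Delta$, the least-norm solution of $\sum_{i\in T}a_i\nu_i=\nu$ therefore satisfies
$$\|a\|^2=\nu^TG_T^{-1}\nu\le B^{2\Delta^2},\qquad\Big|\sum_ia_iB^i\Big|\le\Lambda.\tag{7}$$

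Let $v$ be non-exceptional, and let $(v,j)$ be scanned after block $v$ opens. Its successor set $L$ contains at least $\Delta$ variables from block $v$ and from each block of $P$.

For $u\in P$, apply (7) to the scanned indices of block $u$, with $\nu$ the coordinate vector for the power $l$. This gives
$$Hw_{u,l}=\sum_ia_if_{u,i}-\Big(\sum_ia_iB^i\Big)s_u.$$
By (4), $\|w_{u,l}\|_L\le2\Lambda/H$. Since $\phi_v(V\setminus P)$ is false, Lemma 4.2(i) yields $\|s_v\|_L\le2\Delta\Lambda/H$.

Next let $T$ be the set of indices of block $v$ in $L$, and apply (7) with $\nu=\nu_j$. Then
$$f_{v,j}=\sum_{i\in T}a_if_{v,i}+\Big(B^j-\sum_{i\in T}a_iB^i\Big)s_v.$$
Writing $\tau_j=\nu_j^TG_T^{-1}\nu_j$, we obtain
$$\|f_{v,j}\|_L\le\sqrt{\tau_j}+\frac{4\Delta\Lambda^2}{H}=\sqrt{\tau_j}+\frac1B.$$
The function $t\mapsto t^2/(1+t^2)$ is increasing and 1-Lipschitz on $[0,\infty)$. So (5) gives
$$1-p_{v,j}\le\frac{\tau_j}{1+\tau_j}+\frac1B\le\ln(1+\tau_j)+\frac1B.$$

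Because $1+\tau_j=\det G_{T\cup\{j\}}/\det G_T$, the logarithms telescope along the scan. Using (6), and counting 1 for each of the first $\Delta$ scanned variables,
$$\sum_{j=1}^B(1-p_{v,j})\le\Delta+2\Delta^2\ln B+1\le\eta B.$$

Each exceptional block contributes at most $B$, so $\sum_xp_x\ge(1-4\eta)n$. All variances are at most 1. By (P1), every DAG has $\ell(W)\ge(1-4\eta)\ell(0)$ and $R^2(W)\le4\eta$. ∎

### 4.3 The Optimal Ratio: Proof of Theorem 2.2(b)

A *network* is a directed graph, possibly with cycles but without loops, whose nodes are AND or OR gates with at least one in-neighbor. Given a set $S$ of active nodes, we repeatedly activate AND gates whose in-neighbors are all active and OR gates with an active in-neighbor. The final set is $\operatorname{cl}(S)$. The *seed number* is the smallest $|S|$ for which $\operatorname{cl}(S)$ contains every node.

**Proposition 4.3.** *There are absolute constants $c,C$ such that the following holds for every fixed $\theta>0$. For networks on $N$ nodes with in-degree at most 2 and out-degree at most $C$, it is NP-hard to distinguish seed number at most $\theta N$ from seed number at least $cN$.*

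The proof is in Supplement C. Matching Theorem 2.2(a) requires that $c$ and $C$ do not depend on $\theta$.

**The covariance.** Fix an integer $J\ge1$, set $\delta=2^{-J}$ and $\theta=J\delta^2$, and take a network from Proposition 4.3. An AND gate $v$ with in-neighbor set $P$ defines one *rule* $(P,v)$. An OR gate $v$ defines a rule $(\{p\},v)$ for each in-neighbor $p$. There are at most $2N$ rules.

Let $(\xi_v)$ be independent standard Gaussians. For each rule $\rho=(P,v)$, define
$$u_{\rho,l}=\sum_{p\in P}\xi_p+2^{-l}\xi_v,\qquad l\in[J].$$
For each $y$ among the $\xi_v$ and the $u_{\rho,l}$, we observe two variables $y^\pm=\pm y+\delta\zeta_y^\pm$, where the $\zeta_y^\pm$ are further independent standard Gaussians. Thus $n\le6JN$.

The added noise gives $\lambda_{\min}\ge\delta^2$. The matrix of coefficients on $\xi$ has absolute row sums at most 3 and absolute column sums at most $CJ$, so $\lambda_{\max}\le CJ$. Hence $\operatorname{cond}(\Sigma)\le C_1J4^J$ for an absolute constant $C_1\ge1$.

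**YES case.** We use the identities
$$u_{\rho,J}=\sum_{p\in P}\xi_p+\delta\xi_v,\qquad u_{\rho,l}=2u_{\rho,l+1}-\sum_{p\in P}\xi_p,\qquad\xi_v=2u_{\rho,1}-2\sum_{p\in P}\xi_p.$$
Order the $\xi_v$ by activation time, starting with a seed set of size at most $\theta N$. Insert $u_{\rho,J},\dots,u_{\rho,1}$ as soon as all $\xi_p$ with $p\in P$ have appeared. Replace each $y$ by its two observed copies.

The seeds have no parents. Predict every other variable from the identities, dropping the term $\delta\xi_v$ in the first one and using the activating rule in the third. For each term, use the copy of the parent that makes its weight positive.

This DAG has in-degree at most 3 and weights in $\{1,2\}$. Apart from the seeds, each residual has variance at most $13\delta^2$. Therefore
$$\ell(W)\le2\theta N+13\delta^2n\le80J4^{-J}N=:\tau.$$

**NO case.** Give $\xi_v^\pm$ the *key* $\{v\}$, and give $u_{\rho,l}^\pm$ the key $P$, where $\rho=(P,v)$. Scan any ordering forwards, starting from $S=\emptyset$. We maintain the invariant that the scanned variables involve only those $\xi_v$ with $v\in\operatorname{cl}(S)$.

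If the next key lies in $\operatorname{cl}(S)$, the invariant is preserved, because $P\subseteq\operatorname{cl}(S)$ implies $v\in\operatorname{cl}(S)$. Otherwise, the next variable has coefficient $\pm1$ on some $\xi_p$ that occurs in none of its predecessors. Its pivot is then at least 1. We add its key, of size at most 2, to $S$, which restores the invariant.

At the end $\operatorname{cl}(S)$ contains every node. Hence $|S|\ge cN$, and $\mathrm{OPT}\ge cN/2$.

**Choice of $J$.** The ratio between the two cases is at least $c4^J/J$. Given $\kappa\ge4C_1$, take the largest $J$ with $C_1J4^J\le\kappa$. Then $J\le\ln\kappa$ and $4^J\ge\kappa/(8C_1J)$. The ratio is thus at least $c\kappa/\ln^2\kappa$. ∎

## 5 CONCLUSION AND FUTURE WORK

Bounded curvature gives least-squares structure learning a dimension-free guarantee. For signed weights, greedy ordering achieves the best possible guarantee up to an absolute constant, unless P = NP. Sparsity, a constant condition number and an almost perfect fit are together insufficient even for weak learning. These limits apply to every polynomial-time method, whatever its kernel or acyclicity function.

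The results are worst-case, and the constants in the reductions are large. Three questions remain open. For non-negative weights, the optimal ratio lies between orders $\kappa/\log^2\kappa$ and $\kappa/\log\kappa$. We do not know whether Theorem 2.1 holds with a non-negative DAG in the YES case. The exact power of $\log\kappa$ in the optimal ratio for $R^2$ is also undetermined.

---

# Supplementary Material

## A Cited Results and Expansion

**Label cover.** An instance is a $d$-regular bipartite multigraph with a relation $\pi_e\subseteq[q]^2$ on each edge. Its value is the largest fraction of relations satisfied by a labeling of the vertices.

**Theorem A.1** (Arora et al., 1998; Raz, 1998). *For every fixed $\gamma\in(0,1/2]$ there are $q,d\le\gamma^{-C}$ for which it is NP-hard to distinguish value 1 from value at most $\gamma$.*

Repeating the clause-variable game of Feige (1998) gives a biregular instance. Replacing each vertex by as many twins as its degree makes it regular and preserves the value.

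**Theorem A.2** (Gabber and Galil, 1981). *Consider the five maps sending $(x,y)$ to*
$$(x,y),\quad(x,x+y),\quad(x,x+y+1),\quad(x+y,y),\quad(x+y+1,y).$$
*If $T\subseteq\mathbb Z_b^2$ has density $\rho$, the union of its five images has density at least $\rho(1+d_0(1-\rho))$, where $d_0=(2-\sqrt3)/4$.*

**Lemma A.3.** *For every $g\ge2$ there is a family $\Gamma_g$ of at most $g^C$ integer affine maps, each bijective modulo every $b$, with the following property. If $U\subseteq\mathbb Z_b^2$ has density at most $1-1/g$, then at most $|U|/g$ points $z$ satisfy $\Gamma_g(z)\subseteq U$.*

**Proof.** One application of Theorem A.2 multiplies the odds $\rho/(1-\rho)$ by at least
$$\frac{1+d_0(1-\rho)}{1-d_0\rho}\ge1+d_0.$$
Let $\Gamma_g$ consist of all compositions of $s$ of the five maps, where $s$ is minimal with $(1+d_0)^s\ge g^2$. If $\Gamma_g(T)\subseteq U$, the odds of $T$ are at most $g^{-2}$ times those of $U$. The odds of $U$ are at most $g$ times its density. Hence $|T|\le|U|/g$. ∎

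## B Proof of Proposition 4.1

**Encoding labels.** Let $K$ be a perfect square and $\gamma=\eta^2/(32K)$. Take $q,d$ from Theorem A.1, and set $k=\lceil(2/\eta)\ln(4q)\rceil$. Since $k=O(\eta^{-1}\log(K/\eta))$, we can choose $K\le\eta^{-C}$ with $k\le\eta K$.

There are nonempty sets $\beta(1),\dots,\beta(q)\subseteq[K]$, each of size at most $k$, with the following property:

> Every subset of $[K]$ of size at most $(1-\eta/2)K$ contains $\beta(a)$ for fewer than $K$ labels $a$.

Indeed, form each $\beta(a)$ from $k$ independent uniform draws. A union bound over subsets and $K$-tuples of distinct labels bounds the failure probability by $2^Kq^Ke^{-\eta kK/2}<1$. These sets depend only on $\eta$, so the reduction can store them.

**The formulas.** Take a label cover instance. By taking disjoint copies, assume the number of vertices on each side is a perfect square. Let $V$ consist of the *cells* $(x,i)$, with $x$ a left vertex and $i\in[K]$. Then $Q=b^2\ge K\ge1/\eta$, and we identify $V$ with $\mathbb Z_b^2$ arbitrarily.

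A set $U\subseteq V$ gives each left vertex the list
$$\mathcal L(x)=\{a:\{x\}\times\beta(a)\subseteq U\}.$$
For a right vertex $y$, let $\psi_y$ be true if either of the following holds:

1. There is a label $a'$ such that every edge $e=xy$ has some $a\in\mathcal L(x)$ with $(a,a')\in\pi_e$.
2. The set $U$ contains all cells of all neighbors of $y$.

The second condition only ensures that $\psi_y$ is not identically false. Omitting the labels $a'$ that can never work, we can write $\psi_y$ as a formula with at most $dq^2k+dK$ leaves.

List each $\psi_y$ exactly $K$ times to obtain a family $(\psi_z)_{z\in V}$, and define
$$\phi_v=\bigwedge_{\sigma\in\Gamma_{8/\eta}}\psi_{\sigma(v)}.$$
Each cell occurs in at most $d$ of the formulas $\psi_y$, and the maps $\sigma$ are bijections. Both bounds on leaves therefore hold with $\Delta\le\eta^{-C}$.

**YES case.** Take a labeling of value 1, with left labels $a_x$. The set $A=\bigcup_x\{x\}\times\beta(a_x)$ has density at most $k/K\le\eta$ and satisfies every formula.

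**NO case.** Let $|U|\le(1-\eta)Q$. Call a left vertex *light* if $U$ contains at most $(1-\eta/2)K$ of its cells. At least an $\eta/2$ fraction of the left vertices are light, and their lists have fewer than $K$ labels.

Call a right vertex *good* if at least $\eta d/4$ of its edges lead to light vertices. By regularity, at least an $\eta/4$ fraction of the right vertices are good.

Let $\rho$ be the fraction of right vertices that are good and have $\psi_y$ true. They satisfy the first condition, so label each by its witness $a'$. Label each light vertex with a nonempty list uniformly from that list, and label the remaining vertices arbitrarily. The expected fraction of satisfied edges is at least $\rho\eta/(4K)$. Hence $\rho\le4K\gamma/\eta=\eta/8$.

So at least an $\eta/8$ fraction of the $\psi_z$ are false. By Lemma A.3, at most $\eta Q/8$ of the $\phi_v$ are true. ∎

## C Proof of Proposition 4.3

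Let $D\ge2$ be an absolute bound on $|\Gamma_8|$. Apply Proposition 4.1 with $\eta=1/(2D)$, so that $\Delta$ is also an absolute constant. Write $Q=b^2$ and identify $V$ with $\{0,\dots,b-1\}^2$.

**An acyclic gadget.** The gadget has one input for each element of $V$, followed by the gates of the formulas $\phi_v$. For each $o\in V$, it has an output equal to the AND of the $\phi_v$ with $v\in\Gamma_\Delta(o)$, computed modulo $b$.

In the YES case, activating the inputs in $A$ activates all outputs.

In the NO case, activating any set $S$ of nodes leads to at most $4|S|$ active outputs. This is trivial if $|S|\ge Q/4$. Otherwise, suppose $S$ contains $s_1$ inputs, $s_2$ formula gates and $s_3$ outputs. The number of active formulas is at most $\eta Q+s_2\le Q/2$. It is also at most $\Delta s_1+s_2$, since an active formula must read an input in $S$ or contain a gate in $S$. By Lemma A.3, at most $s_1+s_2+s_3$ outputs are active.

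**The network.** Stacking $t$ layers of gadgets would lose a factor $t$ in the seed density. We instead connect one layer to itself through a shift of base-$b$ digits.

Fix $t\ge1$ with $2^{-t}\le\theta$. For each $y\in\{0,\dots,b^{t-1}-1\}^2$, take a copy $G_y$ of the gadget. Name its input $a$ and its output $o$ by
$$\operatorname{in}(a+by),\qquad\operatorname{out}(y+b^{t-1}o).$$
Each naming is a bijection onto $\mathbb Z_{b^t}^2$. Make $\operatorname{in}(z)$ an AND gate with in-neighbors $\operatorname{out}(\sigma(z))$ for $\sigma\in\Gamma_8$, computed modulo $b^t$.

The network has between $Q^t$ and $CQ^t$ nodes, and all degrees are at most $C$, with $C$ independent of $t$. For fixed $\theta$, its size is polynomial.

**YES case.** Define $Y_i\subseteq\mathbb Z_{b^i}^2$ by
$$Y_0=\{0\},\qquad Y_{i+1}=\Gamma_8(A+bY_i)\bmod b^{i+1}.$$
Then $|Y_i|\le(D\eta Q)^i=(Q/2)^i$. Activate the inputs $A$ in each copy $G_y$ with $y\in Y_{t-1}$. This uses at most $2^{-t}Q^t$ seeds.

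We show by downward induction on $i$ that all outputs of $G_y$ become active whenever $y\bmod b^i\in Y_i$. This holds for $i=t-1$.

Let $i\le t-2$, $y\bmod b^i\in Y_i$, $a\in A$ and $\sigma\in\Gamma_8$. Integer affine maps commute with reduction modulo $b^{i+1}$, so
$$\sigma(a+by)\bmod b^{i+1}\in Y_{i+1}.$$
Write $\sigma(a+by)=y'+b^{t-1}o$ modulo $b^t$. Since $i+1\le t-1$, we have $y'\bmod b^{i+1}\in Y_{i+1}$, and this output is active by induction. Thus every input $a\in A$ of $G_y$ becomes active, and so does every output of $G_y$.

At $i=0$ all outputs are active. All inputs follow, and then all gates.

**NO case.** Let $|S|=s\le Q^t/16$, and set $I_0=\emptyset$. Let $O_i$ be the set of outputs activated from $S\cup I_i$ using only the wires inside the gadgets. Let $I_{i+1}$ be the set of inputs whose in-neighbors all lie in $O_i$.

If $|I_i|\le s$, summing the gadget bound over the copies gives $|O_i|\le8s\le Q^t/2$. Lemma A.3 then gives $|I_{i+1}|\le s$. Both bounds therefore hold for all $i$. The sets $O_i$ increase to the set of outputs in $\operatorname{cl}(S)$, so some output is never activated. The seed number exceeds $Q^t/16$.

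**In-degree two.** Replace each AND gate with more than two in-neighbors by a binary tree of AND gates. This multiplies the number of nodes by at most an absolute constant. It preserves the seed number, because a seed inside a tree can be moved to the root. With $N$ the final number of nodes, the seed number is at most $\theta N$ in the YES case and at least $cN$ in the NO case. ∎
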